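\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\numberwithin{equation}{section}
\newcommand{\finish}{\ \rule{2mm}{2mm}}
\begin{document}

\title{A short proof of nonnegative approximate controllability\\
for the one-dimensional heat equation\\
with controls of mobile support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez and Khapalov proved that the Dirichlet heat equation on an
interval can be steered arbitrarily close, in $L^2$ and in any given time, to
any nonnegative state by a control acting in a moving subinterval of fixed
length. The control is either additive and nonnegative, with zero initial
state, or multiplicative and bounded, with a nonzero nonnegative initial
state. We give a short proof of this theorem. In the multiplicative case the
controlled trajectory is given by one formula, which joins two uncontrolled
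solutions across a travelling front. The same formula shows that the value at
a positive time of any nonzero nonnegative uncontrolled solution is reached
exactly.
\end{abstract}

{\bf AMS(MOS) subject classifications.} 35K05, 35K20, 93B05.

\section{Problem setting}

This note deals with the heat equation on $(0,1)$ under a control that acts,
at each instant, only in a window of prescribed length. Fix $T>0$ and
$l\in(0,1)$, and put $Q_T=(0,1)\times(0,T)$. The two systems under study are
\[
\left\{
\begin{array}{ll}
y_t=y_{xx}+u(x,t)\,\chi_{\omega(t)}(x) & \mbox{in } Q_T,\\
y(0,t)=y(1,t)=0 & \mbox{in } (0,T),\\
y(x,0)=y_0(x) & \mbox{in } (0,1),
\end{array}
\right. \tag{S1}
\]
and
\[
\left\{
\begin{array}{ll}
y_t=y_{xx}+v(x,t)\,y\,\chi_{\omega(t)}(x) & \mbox{in } Q_T,\\
y(0,t)=y(1,t)=0 & \mbox{in } (0,T),\\
y(x,0)=y_0(x) & \mbox{in } (0,1).
\end{array}
\right. \tag{S2}
\]
Here $\chi_{\omega(t)}$ is the characteristic function of the window
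\[
\omega(t)=(r(t),r(t)+l).
\]
Its position $r$ belongs to $PC[0,T]$, the class of piecewise constant maps
from $[0,T]$ to $[0,1-l]$ with finitely many jumps.

For $y_0\in L^2(0,1)$, $u\in L^2(Q_T)$ and $v\in L^\infty(Q_T)$, each system
has exactly one solution in $C([0,T];L^2(0,1))\cap L^2(0,T;H^1_0(0,1))$; see
\cite[Chapter III]{LSU}. Keeping the notation of \cite{FK}, we call these
solutions $\tilde y_{y_0,u,r}$ and $y_{y_0,v,r}$, and we write $L^2_+$ for the
cone of nonnegative functions in $L^2$. The reachable sets are
\begin{align*}
F^+_{1,y_0,mb}(T)&=\{\tilde y_{y_0,u,r}(\cdot,T):\ u\in L^2_+(Q_T),\ r\in PC[0,T]\},\\
F_{2,y_0,mb}(T)&=\{y_{y_0,v,r}(\cdot,T):\ v\in L^\infty(Q_T),\ r\in PC[0,T]\}.
\end{align*}

We denote the norm of $L^2(0,1)$ by $\|\cdot\|$ and the uncontrolled evolution
by
\[
(S(t)g)(x)=2\sum_{k=1}^\infty e^{-k^2\pi^2t}
\left(\int_0^1 g(s)\sin(k\pi s)\,ds\right)\sin(k\pi x).
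\]
The series shows that, for $g\in L^2(0,1)$, this function is $C^\infty$ on
$[0,1]\times(0,\infty)$, that $\|S(t)g\|\le\|g\|$, and that
$\|S(t)g-g\|\to0$ as $t\to0^+$. Since
$F^+_{1,y_0,mb}(T)=S(T)y_0+F^+_{1,0,mb}(T)$, only the case $y_0=0$ matters
for (S1).

Fern\'andez and Khapalov \cite{FK} proved that $F^+_{1,0,mb}(T)$ is dense in
$L^2_+(0,1)$, and that so is $F_{2,y_0,mb}(T)$ when $y_0$ is nonnegative and
nonzero. Their argument for (S2) has two phases. First, large negative
controls are applied in one window after another to make the state small. To
show that little heat returns to the windows already treated, they need
bounds on $y_t$ and on the boundary flux that are uniform in the control.
These involve Schauder theory, Bernstein's method and $W^{2,1}_q$ estimates.
Second, the target is built up by means of the result for (S1) and the
substitution $v=u/y$. The recent extension by Liu \cite[Section 4]{Liu} to
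variable diffusion coefficients follows the same plan.

We prescribe the trajectory instead. Let $z$ be the uncontrolled solution
starting at $y_0$, and let $w$ be an uncontrolled solution ending near the
target. We take
\begin{equation}\label{idea}
y=(1-\eta)z+\eta w,\qquad v=\frac{y_t-y_{xx}}{y},
\end{equation}
where $\eta$ passes from $0$ to $1$ across a thin front that travels once
through the interval. On either side of the front $y$ solves the heat
equation, so $v$ vanishes there. There is no damping phase and no induction
over the windows. Apart from uniqueness, we need no information on the
equation with a potential.

The ingredients of (\ref{idea}) have earlier sources. Dividing a source term
by the state is the substitution of \cite{FK} just mentioned. Joining two
solutions by a cut-off in time is a standard device when the control acts on
the whole domain. What we add is a cut-off whose switching time depends on
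$x$, chosen so that the quotient both fits in the window and stays bounded at
the endpoints. For (S1) we keep the successive short pulses of \cite{FK}.
Duhamel's formula allows us to give them equal lengths and to omit the
smoothing of the target and the Fourier estimates.

For multiplicative controls acting on the whole domain, nonnegative
approximate controllability goes back to Khapalov \cite{K02}; see also the
book \cite{K10}. A common method in that subject uses short, strong pulses,
during which diffusion is estimated as an error term; Ouzahra \cite{O} gives a
version with static local support. In (\ref{idea}) no such error arises. Exact
bilinear controllability has been obtained in other settings by Zhou, Lin and
Gao \cite{ZLG} and, on the circle, by Duca, Pozzoli and Urbani \cite{DPU}. For
additive controls with moving support we mention \cite{CRZ} and, under a sign
constraint, \cite{PTZ}.

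\section{Main results}

The construction (\ref{idea}) gives the following exact statement.

\begin{theorem}[{\bf Exact steering to uncontrolled trajectories}]\label{exact}
Let $y_0,g\in L^2_+(0,1)$ both be nonzero, and let $0<\tau\le T$. Then there
are $v\in L^\infty(Q_T)$ and $r\in PC[0,T]$ such that
\[
y_{y_0,v,r}(\cdot,T)=S(\tau)g.
\]
\end{theorem}

Letting $\tau\to0^+$ yields the multiplicative half of the main theorem of
\cite{FK} (Theorem 3 in the arXiv version). We prove both halves.

\begin{theorem}[{\bf Fern\'andez--Khapalov}]\label{approx}
Let $T>0$, $l\in(0,1)$ and $y_0\in L^2_+(0,1)$ with $y_0\not\equiv0$. Then
both $F^+_{1,0,mb}(T)$ and $F_{2,y_0,mb}(T)$ are dense in $L^2_+(0,1)$.
\end{theorem}

Both sets lie in $L^2_+(0,1)$ by the weak maximum principle
\cite[Chapter III, Section 7]{LSU}, so the task is to approximate a given
nonnegative target. For this we need the maximum principles only for smooth
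solutions of the heat equation itself \cite[Chapter 3]{PW}.

\begin{theorem}[{\bf Classical maximum principles}]\label{MP}
Let $z$ be a smooth solution of $z_t=z_{xx}$ on a rectangle
$D=[\alpha,\beta]\times[a,b]$.
\begin{itemize}
\item[i)] If $z\ge0$ on the parabolic boundary of $D$, that is, on the sides
$x=\alpha$, $x=\beta$ and $t=a$, then $z\ge0$ in $D$.
\item[ii)] If $z\ge0$ in $D$ and $z(x_1,b)=0$ for some $x_1\in(\alpha,\beta)$,
then $z\equiv0$ in $D$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{exact}.}

\subsection{An auxiliary result.}

Put $d(x)=\min\{x,1-x\}$. The following bound is a standard form of the
parabolic Hopf lemma \cite{F,PW}. We include a barrier proof for completeness.

\begin{proposition}\label{hopf}
Let $g\in L^2_+(0,1)$, $g\not\equiv0$, and $0<a<b$. There is $c>0$ such that
$(S(t)g)(x)\ge c\,d(x)$ on $[0,1]\times[a,b]$.
\end{proposition}

{\bf Proof.} Let $z(\cdot,t)=S(t)g$. Theorem \ref{MP}-i) gives $z\ge0$, first
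for smooth compactly supported $g\ge0$ and then in general by density.
Moreover $z>0$ in $(0,1)\times(0,\infty)$: otherwise Theorem \ref{MP}-ii)
would make $z$ vanish for all small $t>0$, forcing $g\equiv0$.

Fix $t_1>0$. The function $\psi=e^{x+t-t_1}-1$ solves the heat equation. On
the parabolic boundary of $D=[0,1/2]\times[t_1/2,t_1]$ it is positive only at
points with $x\ge\min\{t_1,1\}/2$, where $z$ has a positive lower bound. Hence,
for some $\epsilon>0$, we have $z\ge\epsilon\psi$ on that boundary, and
therefore in $D$. Taking $t=t_1$ gives $z_x(0,t_1)\ge\epsilon>0$. By
reflection, $z_x(1,t_1)<0$. Since $z$ is smooth and vanishes at $x=0,1$, the
quotient $z/d$ thus extends to a positive continuous function on the compact
set $[0,1]\times[a,b]$. Let $c$ be its minimum.\finish

\subsection{Construction of the control.}

\subsubsection{Step 1. The trajectory.}

The front will arrive at the point $x$ at time
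\[
\sigma(x)=T-\frac{\tau}{4}\,(2+\cos\pi x).
\]
On $[0,1]$ this function increases strictly from $t_0=T-3\tau/4$ to
$T-\tau/4$, and
\begin{equation}\label{flat}
\sigma'(0)=\sigma'(1)=0.
\end{equation}
Its inverse is uniformly continuous, so we can fix $h\in(0,\tau/4)$ such that,
for $x,x'\in[0,1]$,
\begin{equation}\label{thin}
|\sigma(x)-\sigma(x')|\le 2h\quad\Longrightarrow\quad|x-x'|\le l.
\end{equation}
Take a smooth $H:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$
on $[1,\infty)$. Set
\[
\eta(x,t)=H\!\left(\frac{t-\sigma(x)}{h}\right),\qquad
z(\cdot,t)=S(t)y_0,\qquad w(\cdot,t)=S(t-T+\tau)g,
\]
with $w=0$ for $t<T-\tau$, and define
\[
y=(1-\eta)z+\eta w .
\]
For $t\le t_0$ we have $\eta=0$, so $y=z$. As $t_0>T-\tau\ge0$, it follows
that $y$ is smooth on $[0,1]\times(0,T]$, lies in the solution class of
Section 1, and satisfies the initial and boundary conditions of (S2). Since
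$T-\sigma(x)\ge\tau/4>h$, we have $\eta(\cdot,T)=1$, and therefore
\[
y(\cdot,T)=S(\tau)g .
\]
The function $f=y_t-y_{xx}$ vanishes for $t\le t_0$. On
$R=[0,1]\times[t_0,T]$ it equals
\begin{equation}\label{source}
f=(\eta_t-\eta_{xx})(w-z)-2\eta_x\,(w-z)_x .
\end{equation}

\subsubsection{Step 2. The control is bounded.}

At $x=0$ and $x=1$ we have $w-z=0$, and also $\eta_x=0$ by (\ref{flat}). So
the smooth function $f$ vanishes on both lateral sides of $R$. Consequently
$|f|\le C\,d(x)$ on $R$, with $C=\max_R|f_x|$. Proposition \ref{hopf}, applied
to $y_0$ and to $g$, gives $c>0$ such that $y\ge\min\{z,w\}\ge c\,d(x)$ on $R$.
Define $v=f/y$ for $t>t_0$ and $v=0$ for $t\le t_0$. Then
\[
|v|\le C/c\qquad\mbox{and}\qquad y_t=y_{xx}+vy\qquad\mbox{in } Q_T .
\]

\subsubsection{Step 3. The control fits in the window.}

Each term of (\ref{source}) contains a derivative of $\eta$, so $v(x,t)\ne0$
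implies $t-h<\sigma(x)<t$. Hence, if $k\ge0$ is an integer and
$t\in[kh,(k+1)h)$, then $v(\cdot,t)$ vanishes outside
\[
E_k=\{x\in(0,1):\ |\sigma(x)-kh|<h\}.
\]
This is an open interval, possibly empty, and its length is at most $l$ by
(\ref{thin}). Choose $r_k\in[0,1-l]$ with $E_k\subset(r_k,r_k+l)$, and let
$r=r_k$ on $[kh,(k+1)h)\cap[0,T]$. Then $r\in PC[0,T]$ and
$v=v\chi_{\omega(t)}$. Thus $y$ solves (S2), and $y=y_{y_0,v,r}$ by
uniqueness.\finish

\section{Proof of Theorem \ref{approx}.}

Fix a target $y_d\in L^2_+(0,1)$.

\subsection{Proof of Theorem \ref{approx} for system (S1).}

Split $(0,1)$ into disjoint intervals $I_1,\dots,I_M$ of length at most $l$,
and let $0<\delta<T/M$. For $T-j\delta<t\le T-(j-1)\delta$, $j=1,\dots,M$,
hold the window at a position covering the interior of $I_j$ and take
$u=\delta^{-1}\chi_{I_j}y_d$. For $t\le T-M\delta$ take $u=0$ and $r=0$. Then
$u\in L^2_+(Q_T)$ and $r\in PC[0,T]$. By Duhamel's formula and the strong
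continuity of $S$,
\[
\tilde y_{0,u,r}(\cdot,T)
=\sum_{j=1}^M\frac1\delta\int_{(j-1)\delta}^{j\delta}S(s)(\chi_{I_j}y_d)\,ds
\ \longrightarrow\ \sum_{j=1}^M\chi_{I_j}y_d=y_d
\]
in $L^2(0,1)$ as $\delta\to0^+$.\finish

\subsection{Proof of Theorem \ref{approx} for system (S2).}

For $0<\tau\le T$ the function $y_d+\tau$ is nonnegative and nonzero. By
Theorem \ref{exact}, $S(\tau)(y_d+\tau)$ belongs to $F_{2,y_0,mb}(T)$, and
\[
\|S(\tau)(y_d+\tau)-y_d\|\le\|S(\tau)y_d-y_d\|+\tau\longrightarrow0
\qquad\mbox{as }\tau\to0^+.\finish
\]

\end{document}
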